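\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bbm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pv}{p.v.}

\begin{document}
\title{Sharp error estimates for the {ReLU} network derivative -- inexact gates and the role of depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formal derivative of a ReLU network is known to agree almost everywhere with the classical one, provided that the sign of every neuron is evaluated exactly. We replace this identity by a sharp estimate which tolerates wrong signs. For $n$ hidden layers and spectral norms at most one, an error $\eps$ in the forward pass leads to a worst-case $L^2$ error of exact order $\eps^{1/3}(\log\eps^{-1})^{2(n-1)/3}$ in each partial derivative. The estimate holds for all such weights and depends neither on the widths nor on the input dimension. We also determine the joint dependence on $\eps$ and $n$ up to a factor polynomial in $n$. It shows that the number of correct bits required of the forward pass grows essentially like the square root of the depth. The proofs rest on the best constant for the ReLU on fractional Sobolev spaces and on extremal networks whose weights are Hilbert transforms.
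\end{abstract}

\section{Introduction}
Deep learning methods for partial differential equations, such as \cite{EYu}, work with the derivative of a neural network as much as with its values. This derivative is computed as a product of the weight matrices and of diagonal matrices, the \emph{gates}, which record the active neurons. For the ReLU this needs a justification, because a neuron may sit at its kink on a set of positive measure. Berner, Elbr\"achter, Grohs and Jentzen \cite[Thm.~III.1]{BEGJ} gave one by proving that, for every choice of weights, the product equals the classical derivative almost everywhere (a.e.).

Identities of this type are now available in great generality. They hold for path differentiable functions \cite{BP}, for piecewise analytic programs \cite{LYRY}, for piecewise $C^1$ functions (see \cite{Tra} and the references there) and, with a suitable notion of derivative, for all locally Lipschitz maps \cite{MP}. In each case the gates are evaluated at the exact intermediate values. Since the gates are discontinuous, these results give no rate once the values are rounded or otherwise perturbed. The experiments in \cite{BBGP} show that finite precision does affect the computed derivative.

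The closest quantitative results we know of are the following. Lee, Park and Aiken \cite{LPA} bound the proportion of machine-representable parameters at which exactly evaluated automatic differentiation can fail, and their bounds grow with the number of neurons. Allen-Zhu, Li and Song \cite{ALS} control the effect of flipped gates with a H\"older exponent $1/3$, but only with high probability and for very wide networks near a Gaussian initialization.

We prove an estimate for all weights and all widths, which contains the theorem of \cite{BEGJ} as the case of error zero, and we match it by a lower bound. The proof follows a fractional Sobolev seminorm through the layers. Bourdaud and Meyer \cite{BM} and Oswald \cite{Osw} showed that taking the positive part is bounded on $H^{1+\alpha}$ for $\alpha<1/2$. With an unspecified constant, however, our argument would give neither the exact rate nor a precision requirement that is sublinear in the depth. We show that the best constant for the seminorm on the line is $1/\cos(\pi\alpha)$, which appears to be new. For this we combine an identity used by Musina and Nazarov \cite{MN} with a Hardy inequality of Dyda \cite{Dyda}.

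Section~\ref{sec:main} contains the error estimate and Section~\ref{sec:opt} the lower bound. In Section~\ref{sec:gen} we pass to other activation functions. Sections~\ref{sec:approx} and~\ref{sec:train} discuss perturbed weights and derivatives with respect to the parameters.

\section{Setting}
Following \cite{BEGJ}, a neural network is a sequence $\Phi=((A_k,b_k))_{k=1}^{n+1}$ with $A_k\in\R^{N_k\times N_{k-1}}$ and $b_k\in\R^{N_k}$. It has input dimension $d=N_0$ and $n\geq1$ hidden layers. Its preactivations are
\[
z_1(x)=A_1x+b_1,\quad z_{k+1}=A_{k+1}\ReLU(z_k)+b_{k+1},
\]
where $\ReLU=\max\{0,\cdot\}$ acts on each component, and its realization is $\cR\Phi=z_{n+1}$. With $H(z):=\diag(\1_{(0,\infty)}(z_i))_i$, the network derivative of \cite{BEGJ} is
\[
\cD\Phi:=A_{n+1}H(z_n)A_n\cdots H(z_1)A_1 .
\]

We call $\Phi$ \emph{normalized} if every $A_k$ has spectral norm at most one. This only fixes the units. If the spectral norms are bounded by $a_k>0$, the pairs $(A_k/a_k,\,b_k/(a_1\cdots a_k))$ form a normalized network with preactivations $z_k/(a_1\cdots a_k)$. We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $Q:=[0,1]^d$, and $\|f\|:=(\int_Q|f|^2)^{1/2}$.

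Our estimates are expressed by the rate
\begin{equation}\label{eq:rate}
\begin{split}
\omega_n(\eps)&:=\inf_{0<\alpha<1/2}\Omega_n(\eps,\alpha),\\
\Omega_n(\eps,\alpha)&:=\Big(\frac{\eps^\alpha}{\cos^{n-1}(\pi\alpha)}\Big)^{\frac1{1+\alpha}}.
\end{split}
\end{equation}
It is nondecreasing, equals $1$ for $\eps\geq1$, and tends to $\omega_n(0)=0$ as $\eps\to0$. Its size is worked out in Corollary~\ref{cor:rates}.

For $0<\alpha<1/2$, $h>0$ and a Lipschitz function $u\colon\R\to\R$ let
\begin{align*}
\cE(u)&:=\frac12\iint_{\R^2}\frac{|u'(s)-u'(t)|^2}{|s-t|^{1+2\alpha}}\,ds\,dt,\\
M_h(u)&:=\int_{\{|u|\leq h|u'|\}}u'(t)^2\,dt .
\end{align*}
The bilinear form belonging to $\cE$ is denoted by $\cE(u,v)$. For vector-valued $u$ both quantities are summed over the components. Then $\cE(Au+b)\leq\cE(u)$ whenever $A$ has spectral norm at most one. Finally, $\cP$ is the space of continuous piecewise linear functions $\R\to\R$ which have finitely many pieces and are constant on the unbounded ones.

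\section{ReLU network derivative with inexact gates}\label{sec:main}
A \emph{gating} of $\Phi$ is a family $G=(G_k)_{k=1}^n$ of measurable functions on $Q$, where $G_k(x)$ is a diagonal $N_k\times N_k$ matrix with entries in $[0,1]$. It defines the derivative
\begin{equation}\label{eq:DG}
\cD^G\Phi:=A_{n+1}G_nA_n\cdots G_1A_1 .
\end{equation}
The \emph{defect} of $G$ is
\[
\max_{1\leq k\leq n}\|G_kz_k-\ReLU(z_k)\| .
\]
The main example is $G_k=H(\tilde z_k)$ with arbitrary approximations $\tilde z_k$ of the preactivations. A gate can then only be wrong where $|z_{k,i}|\leq|\tilde z_{k,i}-z_{k,i}|$, so the defect is at most $\max_k\|\tilde z_k-z_k\|$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a normalized network with $n$ hidden layers and let $G$ be a gating of defect at most $\eps\geq0$. Then for $j=1,\dots,d$
\begin{equation}\label{eq:main}
\big\|(\cD^G\Phi-D(\cR\Phi))e_j\big\|\leq24\,n^{5/4}\,\omega_n(\eps).
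\end{equation}
\end{theorem}

\begin{proof}
We use the one-dimensional Lemmas~\ref{lem:relu} and~\ref{lem:margin}, which are proved independently at the end of this section. The left-hand side of \eqref{eq:main} is at most $2$, and the case $\eps=0$ follows by a limit. So let $0<\eps<1$, and fix $\alpha\in(0,1/2)$ and $c:=\cos(\pi\alpha)$.

On any line parallel to $e_j$ we have $\partial_jz_{k+1}=A_{k+1}H(z_k)\partial_jz_k$ outside a finite set. Put $J_1:=A_1e_j$ and $J_{k+1}:=A_{k+1}G_kJ_k$. Then a.e.
\begin{align*}
J_{k+1}-\partial_jz_{k+1}={}&A_{k+1}G_k(J_k-\partial_jz_k)\\
&+A_{k+1}(G_k-H(z_k))\partial_jz_k .
\end{align*}
Hence the left-hand side of \eqref{eq:main} is at most
\begin{equation}\label{eq:tele}
\sum_{k=1}^n\|(G_k-H(z_k))\partial_jz_k\| .
\end{equation}

Let $\chi(t):=\min\{1,\max\{0,t\}\}$. For $x\in Q$ with $x_j=0$ consider $u_k(t):=z_k(x+\chi(t)e_j)$, whose components lie in $\cP$. The $i$-th component of $u_1$ is $w_i\chi$ plus a constant, where $\sum_iw_i^2\leq1$. Its positive part has derivative $w_i$ on an interval of some length $l\in[0,1]$ and derivative zero elsewhere. The energy $\cE$ of this positive part is $w_i^2l^{1-2\alpha}/(\alpha(1-2\alpha))$. Applying Lemma~\ref{lem:relu} in each later layer gives
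\begin{equation}\label{eq:energy}
\cE(u_k)\leq\frac{c^{-2(k-2)}}{\alpha(1-2\alpha)},\qquad k\geq2 .
\end{equation}
Since $c\leq\frac\pi2(1-2\alpha)$ and $6\pi^2<60$, Lemma~\ref{lem:margin} yields
\begin{equation}\label{eq:Mk}
M_h(u_k)\leq\frac{60}{\alpha}\,h^{2\alpha}c^{-2(n-1)}
\end{equation}
for $2\leq k\leq n$. This also holds for $k=1$, because $M_h(u_1)\leq\min\{1,2h\}\leq2h^{2\alpha}$.

For real numbers $z$, $p$ and $|g|\leq1$ we have
\[
g^2p^2\leq\1_{\{|z|\leq h|p|\}}\,p^2+h^{-2}g^2z^2 .
\]
(A split of this kind, by the size of $z$ alone, is used in \cite{ALS}.) We apply it to each neuron, with $z=z_{k,i}$, $p=\partial_jz_{k,i}$ and $g$ the $i$-th diagonal entry of $G_k-H(z_k)$. As $H(z_k)z_k=\ReLU(z_k)$, Fubini's theorem and \eqref{eq:Mk} give
\[
\|(G_k-H(z_k))\partial_jz_k\|^2\leq\frac{60}\alpha h^{2\alpha}c^{-2(n-1)}+\frac{\eps^2}{h^2}.
\]
For $h=(\eps c^{n-1})^{1/(1+\alpha)}$ both $h^\alpha c^{1-n}$ and $\eps/h$ equal $\Omega_n(\eps,\alpha)$. Therefore
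\begin{equation}\label{eq:layer}
\|(G_k-H(z_k))\partial_jz_k\|\leq8\alpha^{-1/2}\,\Omega_n(\eps,\alpha).
\end{equation}
So \eqref{eq:tele} is at most $16n^{5/4}\Omega_n(\eps,\alpha)$ for every $\alpha\geq\alpha_0:=1/(4\sqrt n)$. For $\alpha<\alpha_0$ we use $\cos^n(\pi\alpha_0)\geq1-\pi^2/32>2/3$ to obtain
\[
\Omega_n(\eps,\alpha)\geq\eps^{\alpha_0/(1+\alpha_0)}\geq\tfrac23\,\Omega_n(\eps,\alpha_0).
\]
Taking the infimum over $\alpha$ proves \eqref{eq:main}.
\end{proof}

The exact gates have defect zero, whichever value in $[0,1]$ is used at the kink. After rescaling the network and translating the cube, the case $\eps=0$ is therefore \cite[Thm.~III.1]{BEGJ}. For $\eps>0$ there can be no such estimate in $L^\infty$, as one sees by shifting the bias of a single neuron. Summing the squares over $j$ bounds the Frobenius norm of the whole Jacobian error, with an extra factor $\sqrt d$.

The stability of the chain rule is expressed in \cite[Lem.~III.3]{BEGJ} by a limit without a rate. We obtain the following quantitative counterpart.

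\begin{corollary}\label{cor:chain}
Let $\Phi$ and $\Psi$ be normalized networks with $n$ hidden layers in total, where $\cR\Phi$ takes values in the input space $\R^m$ of $\Psi$. For every measurable $y\colon Q\to\R^m$ with $\|y-\cR\Phi\|\leq\eps$ and every $j$,
\[
\big\|[(\cD\Psi)(y)-(\cD\Psi)(\cR\Phi)]\,(\cD\Phi)e_j\big\|\leq24\,n^{5/4}\omega_n(\eps).
\]
\end{corollary}

\begin{proof}
Merging the last affine map of $\Phi$ with the first one of $\Psi$ gives a normalized network with $n$ hidden layers. Its network derivative is $(\cD\Psi)(\cR\Phi)\,\cD\Phi$, and this is a.e.\ its classical derivative. Keep the gates of $\Phi$ exact and evaluate those of $\Psi$ at $y$. The preactivations of $\Psi$ are $1$-Lipschitz, so this gating has defect at most $\eps$.
\end{proof}

We now prove the two lemmas. The first one determines the dependence on the depth.

\begin{lemma}\label{lem:relu}
For $0<\alpha<1/2$ and $u\in\cP$,
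\[
\cE(\ReLU(u))\leq\frac{\cE(u)}{\cos^2(\pi\alpha)} .
\]
\end{lemma}

\begin{proof}
Put $\lambda:=\alpha+\frac12$, $\kappa:=\sin(\pi\alpha)$ and $\beta:=B(\lambda,\lambda)$, where $B$ is Euler's beta function. On an open interval $I=(a,b)\neq\R$ define $\rho$ by
\[
\frac1{\rho(s)}=\frac1{s-a}+\frac1{b-s}.
\]
Here and below, terms belonging to an infinite endpoint are omitted. Dyda \cite[Cor.~4]{Dyda} proved for $I=(-1,1)$ and $\phi\in C_c(I)$ that
\[
\frac12\iint_{\R^2}\frac{|\phi(s)-\phi(t)|^2}{|s-t|^{1+2\alpha}}\geq\frac{B(\lambda,1-\alpha)}{2\alpha\,4^\alpha}\int_I\frac{\phi^2}{\rho^{2\alpha}} .
\]
By the duplication and reflection formulas for the gamma function, the constant equals $\beta/\kappa$. The inequality passes to all bounded intervals by scaling and then to half-lines by exhaustion. It also passes to step functions of bounded support which vanish outside $I$. Indeed, replacing the jumps by ramps of length $\eta$ inside $I$ changes $\phi$ by a function for which the left-hand side is $O(\eta^{1-2\alpha})$, and Fatou's lemma applies on the right.

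We may assume that $u$ has a zero. Then $\{u\neq0\}$ has finitely many components $I\neq\R$, each with its function $\rho$. The functions $u_I:=|u|\1_I$ lie in $\cP$ and satisfy
\begin{equation}\label{eq:dyda}
\beta\int_Iu'^2\rho^{-2\alpha}\leq\kappa\,\cE(u_I).
\end{equation}

\emph{Step 1: interaction of the components.} For $I\neq J$, expanding the product and integrating by parts in each variable gives (cf.\ \cite{MN})
\begin{equation}\label{eq:cross}
\begin{split}
\cE(u_I,u_J)&=-\int_I\int_J\frac{u_I'(s)u_J'(t)}{|s-t|^{2\lambda}}\,dt\,ds\\
&=2\lambda(2\lambda+1)\int_I\int_J\frac{|u(s)u(t)|}{|s-t|^{2\lambda+2}}\,dt\,ds .
\end{split}
\end{equation}
The integrals converge absolutely and there are no boundary terms, since $2\lambda<2$ and $u$ is bounded, Lipschitz and zero at the finite endpoints. In particular $\cE(u_I,u_J)\geq0$.

Let $\Sigma$ be the sum of these terms over all ordered pairs $I\neq J$. We estimate it by a Schur test, starting from
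\[
2|u(s)u(t)|\leq u(s)^2\frac{\rho(t)^\lambda}{\rho(s)^\lambda}+u(t)^2\frac{\rho(s)^\lambda}{\rho(t)^\lambda}.
\]
For $t\in J\neq I$ we have $\rho(t)\leq\dist(t,I)$, and for $r>0$
\[
2\lambda(2\lambda+1)\int_0^\infty\frac{v^\lambda\,dv}{(r+v)^{2\lambda+2}}=\frac{\lambda^2\beta}{r^{\lambda+1}} .
\]
Consequently $\Sigma\leq\beta\sum_I\int_Iu^2W_I$, where
\[
W_I(s):=\lambda^2\rho(s)^{-\lambda}\big((s-a)^{-\lambda-1}+(b-s)^{-\lambda-1}\big).
\]

\emph{Step 2: a weighted Hardy inequality.} We claim that
\begin{equation}\label{eq:hardy}
\int_Iu^2W_I\leq\int_Iu'^2\rho^{-2\alpha}.
\end{equation}
Expand $\int_I\rho^{1-2\lambda}(u'-\lambda u\rho'/\rho)^2\geq0$ and integrate the mixed term by parts. The boundary term $u^2\rho'\rho^{-2\lambda}$ tends to zero at both ends of $I$, so
\[
\int_Iu'^2\rho^{-2\alpha}\geq\int_Iu^2\rho^{-2\lambda-1}(\lambda^2\rho'^2-\lambda\rho\rho'').
\]
On a half-line the weight on the right equals $W_I$. A bounded interval may be scaled to $(0,1)$, where $\rho=s(1-s)$ and
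\[
\lambda^2\rho'^2-\lambda\rho\rho''=\lambda^2(1-2\lambda\rho)+2\lambda(1-\lambda)^2\rho .
\]
On the other hand, $s^\lambda\leq1-\lambda(1-s)$ and $(1-s)^\lambda\leq1-\lambda s$ give
\[
\rho^{2\lambda+1}W_I=\lambda^2\big(s^{\lambda+1}+(1-s)^{\lambda+1}\big)\leq\lambda^2(1-2\lambda\rho).
\]
This proves \eqref{eq:hardy}.

\emph{Step 3: conclusion.} Steps 1 and 2 and \eqref{eq:dyda} show that $\Sigma\leq\kappa\sum_I\cE(u_I)$. Let $f:=\ReLU(u)$ and $g:=\ReLU(-u)$. As all terms \eqref{eq:cross} are nonnegative,
\[
2\cE(f,g)\leq\Sigma\leq\kappa\big(\cE(f)+\cE(g)\big).
\]
Applied to $\kappa f-g$ in place of $u$, this becomes $2\cE(f,g)\leq\kappa^2\cE(f)+\cE(g)$. Therefore
\[
\cE(u)=\cE(f)+\cE(g)-2\cE(f,g)\geq(1-\kappa^2)\,\cE(f).\qedhere
\]
\end{proof}

The second lemma bounds the part of the derivative that is located near the kink. The first power of $1-2\alpha$ in its denominator is needed for the exact logarithmic factor.

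\begin{lemma}\label{lem:margin}
For $0<\alpha<1/2$, $h>0$ and every bounded Lipschitz function $u\colon\R\to\R$,
\[
M_h(u)\leq\frac{24}{1-2\alpha}\,h^{2\alpha}\,\cE(u).
\]
\end{lemma}

\begin{proof}
Write $\Theta(s,t):=|u'(s)-u'(t)|^2|s-t|^{-1-2\alpha}$ and $Z:=\{u=0\}$. The set $Z$ contributes nothing, since $u'=0$ a.e.\ on it.

Suppose that $\dist(t,Z)\geq2h$ and $|u(t)|\leq h|u'(t)|$. After a change of sign and a reflection, $u(t)>0$ and $u'(t)>0$. Then $u(t-2h)\geq0$, and so
\[
hu'(t)\leq2hu'(t)-u(t)\leq\int_{t-2h}^t(u'(t)-u'(s))\,ds .
\]
The Cauchy--Schwarz inequality gives $u'(t)^2\leq8h^{2\alpha}\int_\R\Theta(s,t)\,ds$. These points thus contribute at most $16h^{2\alpha}\cE(u)$.

Every other point lies in a component $I$ of $\R\setminus Z$, within distance $2h$ of a finite endpoint. Let this endpoint be $0$ and $I=(0,l)$ with $l\leq\infty$. Put $\cE_I:=\frac12\iint_{I\times I}\Theta$ and $m(t):=u(t)/t$. Then $m(t)\to0$ as $t\to l$, and a.e.
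\[
m'(t)=t^{-2}\int_0^t(u'(t)-u'(s))\,ds .
\]
By Cauchy--Schwarz, $\int_Im'(t)^2t^{2-2\alpha}\,dt\leq\cE_I$. For $a:=\min\{2h,l\}$ it follows that
\[
m(a)^2\leq\cE_I\int_a^\infty t^{2\alpha-2}\,dt=\frac{a^{2\alpha-1}}{1-2\alpha}\,\cE_I .
\]
Since $m(a)$ is the mean of $u'$ on $(0,a)$,
\begin{align*}
\int_0^au'^2&=a\,m(a)^2+\frac1{2a}\int_0^a\!\!\int_0^a|u'(s)-u'(t)|^2\,ds\,dt\\
&\leq\Big(\frac1{1-2\alpha}+1\Big)a^{2\alpha}\cE_I\leq\frac{4h^{2\alpha}}{1-2\alpha}\,\cE_I .
\end{align*}
Each component has at most two finite endpoints and $\sum_I\cE_I\leq\cE(u)$. Adding the contributions proves the lemma.
\end{proof}

\section{Optimality of the Error Estimate}\label{sec:opt}
Fix any $d\geq1$. Let $\err_n(\eps)$ be the supremum of the left-hand side of \eqref{eq:main} over all $j$, all normalized networks with $n$ hidden layers and arbitrary $N_1,\dots,N_{n+1}$, and all gatings of defect at most $\eps$.

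\begin{theorem}\label{thm:lower}
For all $n\geq1$ and $0<\eps\leq1$,
\begin{equation}\label{eq:two}
\frac{\omega_n(\eps)}{32\sqrt n}\leq\err_n(\eps)\leq24\,n^{5/4}\,\omega_n(\eps).
\end{equation}
The lower bound holds already for gatings with $G_k=H(z_k)$ for $k<n$ and $G_n=H(\tilde z_n)$, where $\sup_Q|\tilde z_n-z_n|\leq\eps$.
\end{theorem}

\begin{proof}
Only the lower bound remains, and we may take $d=1$ by giving the other inputs zero weight. We construct a network with one neuron for each $t\in\R$ and then discretize it. The choice of weights was suggested by the use of the Hilbert matrix in proving that the Menshov--Rademacher theorem is sharp, see \cite{KS}.

\emph{Step 1: the hyperbolic secant law.} The function $K(r):=1/(2\pi\cosh(r/2))$ is an even, log-concave probability density with
\[
\int_\R e^{\alpha r}K(r)\,dr=\frac1{\cos(\pi\alpha)},\qquad|\alpha|<\tfrac12 .
\]
Its $k$-fold convolution $K_k$ is smooth, even and log-concave, hence nonincreasing on $[0,\infty)$. For $r\geq0$ put
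\[
F(r):=\inf_{0<\alpha<1/2}e^{-\alpha r}\cos^{1-n}(\pi\alpha).
\]
We claim that
\begin{equation}\label{eq:Kn}
\frac{F(r)}{8\pi\sqrt n}\leq K_n(r)\leq\frac{F(r)}\pi,\qquad r>0 .
\end{equation}
For the upper bound, note that $e^{\alpha r}K_n(r)$ is the $n$-fold convolution of $e^{\alpha r}K(r)\leq1/\pi$. For the lower bound, note that the probability density $\cos^n(\pi\alpha)e^{\alpha r}K_n(r)$ is log-concave, with mean $n\pi\tan(\pi\alpha)$ and standard deviation $\pi\sqrt n/\cos(\pi\alpha)$. A log-concave density on $\R$ with standard deviation $\varsigma$ is at least $1/(8\varsigma)$ at its mean \cite[Lem.~5.5]{LV}. Choosing $\alpha$ so that the mean is $r$ proves \eqref{eq:Kn}.

We have $F(0)=1$ and
\begin{equation}\label{eq:F}
e^{-v/2}F(r)\leq F(r+v)\leq F(r),\qquad r,v\geq0 .
\end{equation}
So $F$ is continuous, and there is $r_0\geq0$ with $e^{-r_0}F(r_0)=\eps$. For each $\alpha$,
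\begin{align*}
\Omega_n(\eps,\alpha)^{1+\alpha}&=F(r_0)^\alpha\,e^{-\alpha r_0}\cos^{1-n}(\pi\alpha)\\
&\leq\big(e^{-\alpha r_0}\cos^{1-n}(\pi\alpha)\big)^{1+\alpha}.
\end{align*}
Thus $\omega_n(\eps)\leq F(r_0)$, and it suffices to produce an error of at least $F(r_0)/(32\sqrt n)$.

\emph{Step 2: profiles.} For $y>0$ let $p_k(y):=y^{-1/2}K_k(\log(1/y))$, so that $p_k\in L^2(0,\infty)$. For $y>-1$, $y\neq0$, define
\[
q_1(y):=\frac1{\pi(1+y)},\quad q_{k+1}(y):=\frac1\pi\pv\!\int_0^\infty\!\frac{p_k(y')}{y+y'}\,dy'.
\]
Then
\begin{equation}\label{eq:q}
q_k=p_k\text{ on }(0,\infty),\qquad q_k\geq0\text{ on }(-1,0).
\end{equation}
This is clear for $k=1$. For the other indices substitute $|y|=e^{-r}$ and $y'=e^{-r'}$. If $y>0$, we get $y^{1/2}q_{k+1}(y)=(K*K_k)(r)$. If $-1<y<0$, then $r>0$ and
\[
|y|^{1/2}q_{k+1}(y)=\int_0^\infty\frac{K_k(r-v)-K_k(r+v)}{2\pi\sinh(v/2)}\,dv ,
\]
which is nonnegative because $|r-v|\leq r+v$.

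\emph{Step 3: a network of infinite width.} Let $\sigma_k:=(-1)^{k-1}$. Put $S_k:=(-\infty,1)$ for odd $k$ and $S_k:=(0,\infty)$ for even $k$. For $x\in[0,1]$ and $t\in\R$ set $y_k:=\sigma_k(x-t)/(2-x)$. Then $y_k>0$ implies $t\in S_k$, and $t\in S_k$ implies $y_k>-1$. Define
\begin{align*}
V_k(x,t)&:=\frac{\pi\sigma_k}{2-x}\,q_k(y_k)\,\1_{S_k}(t),\\
P_k(x,t)&:=V_k(x,t)\,\1_{\{y_k>0\}} .
\end{align*}
By \eqref{eq:q} we have $\sigma_kV_k\geq0$. The function $V_1(x,t)=\1_{\{t<1\}}/(2-t)=:w(t)$ does not depend on $x$ and has norm one in $L^2(\R)$.

The Hilbert transform $Tf(t)=\frac1\pi\pv\int f(t')/(t-t')\,dt'$ is an isometry of $L^2(\R)$. Hence $\mathsf A_k:=\sigma_k\1_{S_k}T$ has norm at most one. Since
\[
t-t'=\sigma_k(2-x)\big(y_{k+1}(x,t)+y_k(x,t')\big),
\]
the substitution $y'=y_k(x,t')$ and \eqref{eq:q} give
\begin{equation}\label{eq:rec}
\mathsf A_{k+1}P_k(x,\cdot)=V_{k+1}(x,\cdot).
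\end{equation}
In particular all $V_k(x,\cdot)$ have norm at most one. Let
\[
Z_k(x,t):=\int_{\chi(t)}^xV_k(\xi,t)\,d\xi ,
\]
with $\chi$ as in the proof of Theorem~\ref{thm:main}. For $\xi$ strictly between $\chi(t)$ and $x$, the number $\xi-t$ has the sign of $x-\chi(t)$. If $\sigma_k(x-\chi(t))>0$, then $Z_k\geq0$ and $P_k=V_k$ on the range of integration. Otherwise $Z_k\leq0$ and $P_k=0$ there. In both cases
\begin{equation}\label{eq:reluZ}
\ReLU(Z_k(x,t))=\int_{\chi(t)}^xP_k(\xi,t)\,d\xi .
\end{equation}
As $L^2(\R)$-valued functions of $x$, both $Z_k$ and $\ReLU(Z_k)$ are thus Lipschitz, with derivatives $V_k$ and $P_k$. By \eqref{eq:rec} there are $\mathsf b_k\in L^2(\R)$, independent of $x$, with
\[
Z_1=xw+\mathsf b_1,\quad Z_{k+1}=\mathsf A_{k+1}\ReLU(Z_k)+\mathsf b_{k+1}.
\]

\emph{Step 4: neurons near the kink.} Let $h:=e^{-r_0}/4$. If $|\xi-t|\leq2h$, then \eqref{eq:Kn} and \eqref{eq:F} give $|P_n(\xi,t)|\leq F(r_0)|\xi-t|^{-1/2}$. By \eqref{eq:reluZ}, for $|x-t|\leq2h$ the value $\ReLU(Z_n(x,t))$ is at most $2F(r_0)|x-t|^{1/2}$, and it vanishes for $t$ on one side of $x$. So for every $x\in[0,1]$
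\begin{equation}\label{eq:small}
\int_{x-2h}^{x+2h}\!\!\ReLU(Z_n(x,t))^2\,dt\leq8h^2F(r_0)^2=\frac{\eps^2}2 .
\end{equation}
On the other hand $\log((2-x)/h)\leq r_0+\log8$, so \eqref{eq:Kn} and \eqref{eq:F} give
\begin{equation}\label{eq:large}
\begin{split}
\int_0^1\!\!\int_{x-h}^{x+h}\!P_n^2\,dt\,dx&=\int_0^1\frac{\pi^2}{2-x}\int_{\log\frac{2-x}h}^\infty\!K_n^2\,dr\,dx\\
&\geq\frac{\log2}{64\,n}F(r_0)^2\int_{\log8}^\infty e^{-v}\,dv\\
&>\frac{F(r_0)^2}{1024\,n}.
\end{split}
\end{equation}

\emph{Step 5: finite width.} Divide $[-N,N)$ into cells of length $2^{-N}$, and let $\Pi_N$ be the orthogonal projection of $L^2(\R)$ onto the span of their indicator functions. In the orthonormal basis of normalized indicators, the ReLU acts componentwise. Therefore
\begin{align*}
z_1^N&:=\Pi_N(xw+\mathsf b_1),\\
z_{k+1}^N&:=\Pi_N\big(\mathsf A_{k+1}\ReLU(z_k^N)+\mathsf b_{k+1}\big),\quad k<n,
\end{align*}
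are the preactivations of a normalized network with output $\ReLU(z_n^N)$. As $\Pi_N$ tends strongly to the identity, induction gives $z_k^N(x)\to Z_k(x,\cdot)$ in $L^2(\R)$. All these maps are $1$-Lipschitz in $x$. Hence the convergence is uniform on $[0,1]$, and $\partial_x\ReLU(z_n^N)$ tends to $P_n$ weakly in $L^2([0,1]\times\R)$.

Let $U_N(x)$ be the union of the cells that meet $[x-h,x+h]$. For large $N$ it contains this interval and is contained in $[x-2h,x+2h]$. Put
\[
\tilde z_n(x):=z_n^N(x)-\1_{U_N(x)}\ReLU(z_n^N(x)).
\]
By \eqref{eq:small}, $\sup_Q|\tilde z_n-z_n^N|\leq\eps$ for large $N$. The gate $H(\tilde z_n)$ is closed on the cells in $U_N(x)$ and exact on all others. So the error of the derivative is $-\1_{U_N(x)}\partial_x\ReLU(z_n^N)$ a.e. By \eqref{eq:large} and the weak lower semicontinuity of the norm, its norm exceeds $F(r_0)/(32\sqrt n)$ for large $N$.
\end{proof}

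The two sides of \eqref{eq:two} differ by the factor $768\,n^{7/4}$, and we do not determine the optimal power of $n$. This factor does not depend on $\eps$, which leads to the following explicit statements.

\begin{corollary}\label{cor:rates}
\emph{(i)} For each $n$ there are $c_n,C_n>0$ such that for $0<\eps\leq e^{-4}$
\[
c_n\leq\frac{\err_n(\eps)}{\eps^{1/3}(\log\eps^{-1})^{2(n-1)/3}}\leq C_n .
\]
\emph{(ii)} Let $n\geq2$, $0<\eps\leq1$ and $0<\delta<1/(32\sqrt n)$. Put $\ell_+:=\log(24n^{5/4}/\delta)$ and $\ell_-:=\log(1/(32\sqrt n\,\delta))$. For $\err_n(\eps)\leq\delta$ it is sufficient that
\[
\log\eps^{-1}\geq3\ell_++\pi\sqrt{2(n-1)\ell_+},
\]
and it is necessary that
\[
\log\eps^{-1}\geq\max\big\{3\ell_-,\ \pi\sqrt{2(n-1)\ell_-}\big\}.
\]
\end{corollary}

\begin{proof}
Let $t:=\log\eps^{-1}$. By \eqref{eq:two} we only have to estimate $\omega_n$.

(i) With $\gamma:=\frac12-\alpha$ we have
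\[
\Omega_n(\eps,\alpha)=\eps^{1/3}Y^{\frac1{1+\alpha}},\quad Y:=e^{2\gamma t/3}\sin^{1-n}(\pi\gamma).
\]
From $e^v\geq v^{n-1}/(n-1)!$ we get $Y\geq\max\{1,c_n't^{n-1}\}$ with some $c_n'>0$. As $1/(1+\alpha)\geq2/3$, the lower bound follows. For the upper bound take $\gamma=1/t$. Then $Y\leq e\,t^{n-1}$ and $1/(1+\alpha)\leq2/3+1/t$, while $t^{1/t}$ is bounded.

(ii) The product formula for the cosine shows that $\psi(\alpha):=-\log\cos(\pi\alpha)$ satisfies
\[
\frac{\pi^2\alpha^2}2\leq\psi(\alpha)\leq\frac{\pi^2\alpha^2}{2(1-2\alpha)} .
\]
Moreover
\[
-\log\omega_n(\eps)=\sup_{0<\alpha<1/2}\frac{\alpha t-(n-1)\psi(\alpha)}{1+\alpha}.
\]
The supremum is at most $t/3$ and at most $t^2/(2\pi^2(n-1))$. This gives the necessary condition. For $\alpha=1/(2+\theta)$ with $\theta>0$, the quotient is at least $\ell_+$ as soon as $t\geq(3+\theta)\ell_++(n-1)\pi^2/(2\theta)$. The choice $\theta=\pi\sqrt{(n-1)/(2\ell_+)}$ gives the sufficient condition.
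\end{proof}

For $\delta\leq1/(1024\,n)$, the precision $\log\eps^{-1}$ that guarantees accuracy $\delta$ is thus
\[
\log\delta^{-1}+\sqrt{n\log\delta^{-1}}
\]
up to absolute constants. In the range $\log n\ll\log\delta^{-1}\ll n$ it equals $(1+o(1))\,\pi\sqrt{2n\log\delta^{-1}}$.

Theorem~\ref{thm:lower} also shows that Lemma~\ref{lem:relu} is sharp for every $\alpha$. If the lemma held with a constant $C^2$, where $1\leq C<1/\cos(\pi\alpha)$, the proof of Theorem~\ref{thm:main} would give $\err_n(\eps)\leq c_\alpha n(\eps^\alpha C^{n-1})^{1/(1+\alpha)}$. Take $r_0=(n-1)\pi\tan(\pi\alpha)$ and $\eps=e^{-r_0}F(r_0)$. The infimum defining $F(r_0)$ is then attained at $\alpha$, so $F(r_0)=\Omega_n(\eps,\alpha)$. For large $n$ this contradicts the lower bound $F(r_0)/(32\sqrt n)$.

Note that the extremal networks have many outputs. A scalar example needs only one more hidden layer. Let $\Phi$ and $G$ be as constructed, with error $\Delta:=(\cD^G\Phi-\cD\Phi)e_1\in\R^m$. Run two copies of $\Phi$, each scaled by $2^{-1/2}$, and subtract their outputs with another factor $2^{-1/2}$. Then apply the isometry $Uv:=2^{-m/2}(\langle v,s\rangle)_{s\in\{\pm1\}^m}$, a ReLU, and the row $2^{-m/2}(1,\dots,1)$. This network is normalized. Its last hidden layer vanishes identically, so the gates there do not affect the defect. Use $G$ in the first copy, exact gates in the second, and $H(U\Delta)$ in the new layer. The realization is zero, whereas the gated derivative is
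\[
\frac14\,2^{-m}\sum_s|\langle\Delta,s\rangle|\geq\frac{|\Delta|}{4\sqrt3}
\]
by Khinchin's inequality.

\section{Other Activation Functions}\label{sec:gen}
We now consider superpositions of shifted ReLUs,
\begin{equation}\label{eq:act}
\varrho(s)=\varrho(0)+as+\!\int\!\big(\ReLU(s-\tau)-\ReLU(-\tau)\big)\,d\mu(\tau),
\end{equation}
where $\mu$ is a signed measure with $|a|+|\mu|(\R)\leq1$. Their left derivative is $\dot\varrho(s)=a+\mu((-\infty,s))$. Every convex, nondecreasing, $1$-Lipschitz function has this form, for instance the leaky ReLU and the softplus function. So does every function whose derivative has bounded variation, after division by a constant. The class is invariant under $\varrho\mapsto\varrho(\Lambda\,\cdot)/\Lambda$ for $\Lambda>0$. Networks can therefore still be normalized if the activation may depend on the layer.

\begin{theorem}\label{thm:gen}
Let $\Phi$ be a normalized network whose $k$-th hidden layer has an activation $\varrho_k$ of the form \eqref{eq:act}. If $\|\tilde z_k-z_k\|\leq\eps$ and $G_k:=\diag(\dot\varrho_k(\tilde z_k))$ for $k=1,\dots,n$, then \eqref{eq:main} holds.
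\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}. Suppose first that the measures are finitely supported. The triangle inequality for the seminorm $\cE^{1/2}$ then extends both Lemma~\ref{lem:relu} and the bound for the first layer to the $\varrho_k$. This gives \eqref{eq:energy}.

In general, approximate each $\varrho_k$ locally uniformly by functions \eqref{eq:act} with finitely supported measures. The corresponding $u_k$ converge uniformly, and their derivatives converge weakly in $L^2(\R)$. As a function of $u'\in L^2(\R)$, the energy $\cE$ is convex and, by Fatou's lemma, lower semicontinuous. It is thus weakly lower semicontinuous, and \eqref{eq:energy} persists. Hence \eqref{eq:Mk} holds, also after subtracting any constant $\tau$ from all components of $u_k$.

Each $\varrho_k$ is differentiable outside a countable set, and a Lipschitz function has derivative zero a.e.\ on each level set. So $\partial_j\varrho_k(z_k)=\diag(\dot\varrho_k(z_k))\partial_jz_k$ a.e., as in \cite[Sec.~IV]{BEGJ}. Since $|\dot\varrho_k|\leq1$, the bound \eqref{eq:tele} holds with the $k$-th term replaced by
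\[
\Big\|\int\big(H(\tilde z_k-\tau)-H(z_k-\tau)\big)\partial_jz_k\,d\mu_k(\tau)\Big\| .
\]
For each $\tau$ the integrand satisfies the bound \eqref{eq:layer}. By Minkowski's inequality so does the integral, and the proof concludes as before.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that the ReLU is the least stable activation in the class \eqref{eq:act}, up to a factor polynomial in $n$.

\section{Use in Approximation Theory}\label{sec:approx}
Approximating networks are often encoded by rounding their weights, which moves the kinks. Theorem~\ref{thm:main} controls the effect on the derivative without counting linear regions.

Let $\Phi$ and $\tilde\Phi$ be normalized ReLU networks of the same architecture. Suppose that corresponding matrices differ by at most $\eta$ in spectral norm, and corresponding biases by at most $\eta$ in Euclidean norm. Let $R$ bound $\|x\|$ and all $\|\ReLU(z_k)\|$. By induction the preactivations of $\tilde\Phi$ satisfy $\|\tilde z_k-z_k\|\leq k(R+1)\eta$. With $G_k=H(\tilde z_k)$, exchanging the matrices one at a time shows that $\cD\tilde\Phi$ and $\cD^G\Phi$ differ by at most $(n+1)\eta$ in spectral norm. Hence
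\begin{multline*}
\|\partial_j\cR\tilde\Phi-\partial_j\cR\Phi\|\\
\leq(n+1)\eta+24\,n^{5/4}\,\omega_n\big(n(R+1)\eta\big).
\end{multline*}
Approximation results in $H^1(Q)$ therefore carry over to rounded networks with an explicit additional error.

\section{Consequences for Backpropagation}\label{sec:train}
During training the sample $x^*$ is fixed and one differentiates with respect to the parameters. At a single parameter vector no estimate like \eqref{eq:main} is possible, since a neuron may lie exactly at its kink. It does hold on average along any segment in the parameters of one layer.

Let $v$ be the input of layer $k\leq n$ of a normalized network at $x^*$. Replace $(A_k,b_k)$ by $(A_k+tA',b_k+tb')$, where $|A'v+b'|\leq1$. As a function of $t\in[0,1]$, the output is the realization of a normalized network with one input and $n-k+1$ hidden layers. Its derivative \eqref{eq:DG} is the directional derivative that backpropagation returns from the gates $G$. If these gates come from a forward pass with error at most $\eps$ in each layer, the root mean square error along the segment is at most $24\,n^{5/4}\omega_{n-k+1}(\eps)$.

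\end{document}
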